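# The Round Complexity of Interactive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much interaction is needed for *interactive estimation*, the model of Brukhim, Dudík, Pacchiano and Schapire in which a learner locates a target through similarity queries. We allow queries to be submitted in batches and determine the worst-case number of rounds as a function of the *dissimilarity dimension* $d$. With polynomially many queries, $\Theta(\sqrt d\,\log d\,\log(2/\epsilon))$ rounds are necessary and sufficient to reach accuracy $\epsilon\ge 1/\mathrm{poly}(d)$. The upper bound holds for arbitrary, possibly infinite, sets of alternatives, and the lower bound holds for noiseless structured bandits. For statistical-query learning, we show that the answer is instead $\Theta(\sqrt d\,\log(2/\epsilon))$.

## 1 Introduction

We consider the *interactive estimation* model of Brukhim et al. [4], which contains both structured bandits and statistical-query (SQ) learning. A learner queries alternatives and observes, possibly with noise, how similar each one is to a hidden target. If the problem has dissimilarity dimension $d$, then least squares finds an $\epsilon$-optimal alternative after $O(d^{3/2}\log(2/\epsilon))$ noiseless queries [4]. Each of these queries depends on the answers to all earlier ones.

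How much of this adaptivity is necessary? For the eluder dimension [17], which the dissimilarity dimension refines, none is: all queries can be planned in advance [15]. The dissimilarity dimension, however, constrains only sequences in which each alternative fits the answers to its predecessors. It is not clear that such a sequence can be found without waiting for those answers.

We show that polynomially many rounds are unavoidable, but that the sequential bound can be improved by a factor of nearly $d$. Our contributions are the following:

- **A batched algorithm.** We solve every instance in $O(\sqrt d\log d\log(2/\epsilon))$ rounds with $\mathrm{poly}(d,1/\epsilon)$ noisy queries. If the evaluation function takes only a constant number of values, $O(\log d)$ rounds suffice.
- **A matching lower bound.** We construct bandit problems that require this many rounds, including the factor $\log d$, under any polynomial query budget. Even $2^{d/4}$ queries can require $\Omega(\sqrt d\log(2/\epsilon))$ rounds.
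- **A separation of SQ from bandits.** For SQ learning, the optimal number of rounds is $\Theta(\sqrt d\log(2/\epsilon))$. The lower bound allows arbitrary statistical queries and improper outputs.

These are worst-case bounds over instances of a given dimension. Our algorithms are information-theoretic, and we do not bound their running time.

**Related work.** The closest work is [4]. Its sequential query bound is the only earlier bound on rounds that we know in terms of this dimension, and we borrow its geometric partition of suboptimality gaps. For multi-armed and linear bandits, $O(\log\log T)$ rounds suffice for near-optimal regret [5, 8, 16]. In SQ learning with a known distribution, adaptivity is unnecessary for weak learning but necessary for strong learning [3, 10]. Dagan and Feldman [6] prove further lower bounds against non-adaptive learners. We quantify the adaptivity needed for strong learning in terms of a dimension of the class.

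Our potential function is built from Körner's graph entropy [13], which Kahn and Kim [9] used as a potential for sorting. We analyze it by perturbing a maximizer, as in the theory of optimal design [12]. Our lower bounds draw on products of Ramsey colorings [1, 7], cascaded hashing [19], and the technique of revealing a target one piece per round [2, 14].

## 2 Setting

An instance consists of a set $\mathcal Z$ of alternatives and an evaluation function $\rho:\mathcal Z\times\mathcal Z\to[-1,1]$, not necessarily symmetric. The learner knows both, together with a level $\alpha$ such that the hidden target $z^*$ belongs to $\mathcal Z_\alpha=\{z:\rho(z\mid z)\ge\alpha\}$. A query $q\in\mathcal Z$ returns an independent reward in $[-1,1]$ with mean $\rho(q\mid z^*)$. In the *deterministic setting*, it returns the mean itself.

We write $g(q\mid z)=\alpha-\rho(q\mid z)\le2$ for the *gap*, and call $q$ *$\epsilon$-good* if $g(q\mid z^*)\le\epsilon$. Regret is the sum of the gaps $g(q\mid z^*)$ over all queries. Throughout, $\epsilon\in(0,1]$ and $\log$ has base two.

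In a *round*, the learner submits a finite list of queries, possibly with repetitions, and then receives all of their rewards.

**Example 1 (Structured bandits).** For an action set $\mathcal A$ and a reward class $\mathcal F$, take $\mathcal Z=\mathcal F\times\mathcal A$ and $\rho((f,a)\mid(f',a'))=f'(a)$.

**Example 2 (SQ learning).** For a known distribution $D$ and a class $\mathcal H$ of $\pm1$-valued hypotheses, take $\mathcal Z=\mathcal H$, $\rho(h\mid h')=\mathbb E_D[hh']$ and $\alpha=1$.

**Definition 1 (Dissimilarity dimension, [4]).** The dimension $\mathtt d_\rho(\mathcal Z,\alpha,\epsilon)$ is the largest $m$ such that some $z_1,\dots,z_m\in\mathcal Z_\alpha$ and $\Delta\ge\epsilon$ satisfy $|g(z_i\mid z_j)-\Delta|\le\epsilon/\sqrt m$ for all $i<j$. Its monotonic version is $\overline{\mathtt d}_\rho(\mathcal Z,\alpha,\epsilon)=\max_{\epsilon'\ge\epsilon}\mathtt d_\rho(\mathcal Z,\alpha,\epsilon')$.

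Our algorithms are given an integer $d\ge\max\{2,\overline{\mathtt d}_\rho(\mathcal Z,\alpha,\epsilon/2)\}$. They use it through the following notion.

**Definition 2 (Chain).** For $\Delta\ge\epsilon/2$, a *$\Delta$-chain* is a sequence $z_1,\dots,z_m\in\mathcal Z_\alpha$ with
$$|g(z_i\mid z_j)-\Delta|\le\frac{\Delta}{\sqrt{d+1}}\qquad\text{for all }i<j.$$

The members of a chain are distinct, since $g(z\mid z)\le0$ on $\mathcal Z_\alpha$. A chain has at most $d$ members, since $d+1$ of them would witness $\mathtt d_\rho(\mathcal Z,\alpha,\Delta)>d$.

## 3 Algorithms and upper bounds

In this section we give an algorithm that queries, in each round, one random chain at every scale. Set
$$\theta=\frac1{3\sqrt{d+1}},\qquad \Delta_c=(1+\theta)^{c-1}\frac\epsilon2,$$
and let $k=O(\sqrt d\log(2/\epsilon))$ be the least integer with $\Delta_{k+1}>2$.

**Definition 3 (Design).** A *design* on a nonempty set $V\subseteq\mathcal Z_\alpha$ is a tuple $\pi=(\mu,P_1,\dots,P_k)$ of finitely supported distributions, with $\mu$ on $V$ and $P_c$ on the $\Delta_c$-chains in $V$. Writing $p_c(z)=\Pr_{S\sim P_c}[z\in S]$, its *value* is
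$$\mathrm{val}(\pi)=\sum_{c=1}^k\sum_{z}\mu(z)\log\frac{p_c(z)}{\mu(z)}.$$
The *potential* $\Psi(V)$ is the supremum of the values of designs on $V$.

For the best $P_c$, the $c$-th summand is the Shannon entropy of $\mu$ minus its Körner entropy, with chains in the role of independent sets. The potential is monotone under inclusion. A point mass has value zero, and $\sum_zp_c(z)\le d$, so Jensen's inequality gives
$$0\le\Psi(V)\le k\log d.\tag{1}$$

Let $w(q)=\theta\max\{g(q\mid z^*),\epsilon\}$. An interval is *accurate* for $q$ if it contains $g(q\mid z^*)$ and has length at most $w(q)$.

> **Algorithm 1: Batched Interactive Estimation**
>
> **Input:** $\mathcal Z,\rho,\alpha,\epsilon,d$. Initialize $V=\mathcal Z_\alpha$ and repeat:
> 1. Choose a design on $V$ of value at least $\Psi(V)-1/2$.
> 2. Independently draw $x\sim\mu$ and $S_c\sim P_c$ for $c=1,\dots,k$.
> 3. In one round, obtain an accurate interval $I_q$ for every $q\in Q=\{x\}\cup S_1\cup\dots\cup S_k$.
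> 4. Replace $V$ by $\{z\in V: g(q\mid z)\in I_q\text{ for all }q\in Q\}$.
> 5. If $\sup I_q\le\epsilon$ for some $q\in Q$, output that $q$ and halt.

The analysis rests on the next lemma. For $S=(S_1,\dots,S_k)$, let
$$V_S=\bigl\{z\in V:\ |g(q\mid z)-g(q\mid z^*)|\le w(q)\text{ for all }q\in S_1\cup\dots\cup S_k\bigr\}.$$
This set contains the result of step 4, however the accurate intervals are chosen.

**Lemma 3 (Progress).** *Let $z^*\in V$, and draw $S$ from a design on $V$ of value at least $\Psi(V)-\gamma$. Then*
$$\mathbb E\,\Psi(V_S)\le\Psi(V)+\gamma-\mu\{z:g(z\mid z^*)\ge\epsilon/2\}.$$

The proof is in Appendix A.1. Its main observation is that the members of $S_c$ whose true gap is close to $\Delta_c$ can be prepended to any $\Delta_c$-chain in $V_S$. When we mix the current design with designs on the sets $V_S$, each suboptimal point therefore doubles its inclusion probability at one scale. This gains one bit. The original design was nearly optimal, so the gain must be offset by a smaller potential on $V_S$.

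Combining Lemma 3 with (1) gives our upper bounds, proved in Appendices A.2 and A.3. The notation $\widetilde O$ hides factors polylogarithmic in $d$, $1/\epsilon$, $1/\delta$ and $T$.

**Theorem 4 (PAC generalization).** *Let $d\ge\max\{2,\overline{\mathtt d}_\rho(\mathcal Z,\alpha,\epsilon/2)\}$ and $\delta\in(0,1)$. There is a learner that outputs an $\epsilon$-good alternative with probability at least $1-\delta$ using*
$$O\bigl(\sqrt d\,\log d\,\log(2/\epsilon)\bigr)$$
*rounds and $\widetilde O(d^3/\epsilon^2)$ queries. In the deterministic setting, $O(d^2\log d\,\log^2(2/\epsilon)\log(2/\delta))$ queries suffice.*

The proof uses only those scales $c$ for which $[\Delta_c,\Delta_{c+1})$ contains a value of $g$. If $\rho$ takes $v$ values, discarding the other scales gives $O(v\log d)$ rounds.

**Theorem 5 (Regret).** *Let $T\ge4$ and $d\ge\max\{2,\overline{\mathtt d}_\rho(\mathcal Z,\alpha,1/T)\}$. There is a learner that makes $T$ queries in $O(\sqrt d\log d\log T\log\log T)$ rounds and has regret $\widetilde O(d^{3/2}\sqrt T)$ with probability at least $1-\delta$.*

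## 4 Statistical queries

In Example 2, the alternatives are unit vectors in $L^2(D)$. This structure lets us replace the entropy potential by the radius of an enclosing ball, which saves the factor $\log d$ (see Appendix B.1).

**Theorem 6 (SQ upper bound).** *Let $\mathcal Z$ be a set of unit vectors in a real Hilbert space, let $\rho$ be the inner product, and let $d\ge\max\{2,\overline{\mathtt d}_\rho(\mathcal Z,1,\epsilon/2)\}$. A deterministic learner finds an $\epsilon$-good alternative in $O(\sqrt d\log(2/\epsilon))$ rounds of $O(d^2)$ queries each. It tolerates adversarial errors of order $\epsilon/d^{3/2}$ in the answers.*

Stochastic rewards are handled by repeating each query within its round.

Our lower bound also covers the general queries of Kearns [11]. Such a query is a $[-1,1]$-valued function $\varphi(x,y)$. An oracle of tolerance $\tau$ may answer it with any number within $\tau$ of $\mathbb E_D\,\varphi(x,h^*(x))$.

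**Theorem 7 (SQ lower bound).** *Fix an integer $K\ge1$. For all sufficiently large $d$ and all $\epsilon\le1/4$, there are $D$ and $\mathcal H$ of dissimilarity dimension at most $d$ at every scale with the following property. Suppose a learner makes at most $d^K$ queries, each either an exact query from $\mathcal H$ or a general query of tolerance $d^{-K}$. If, for every target and valid oracle, it outputs a classifier $\hat h$ with $\mathbb E_D[\hat hh^*]\ge1-\epsilon$ with probability at least $1/2$, then it uses $\Omega(\sqrt d\log(2/\epsilon)/K)$ rounds.*

The proof, in Appendix B.3, applies the standard orthogonality argument [3, 18] at every level of a tree.

## 5 Bandits

We now show that Theorem 4 is optimal for Example 1.

### 5.1 Comparison with eluder dimension

We first recall why bounded eluder dimension permits a single round; see [15] for the contextual case. Take a longest sequence $a_1,\dots,a_m$ of actions, each $\epsilon$-independent of its predecessors in the sense of [17]. By maximality, any two reward functions with $\sum_i(f(a_i)-f'(a_i))^2\le\epsilon^2$ are uniformly $\epsilon$-close. Estimating these $m$ rewards to within $\epsilon/(2\sqrt m)$ thus determines a $2\epsilon$-optimal action.

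The dissimilarity dimension is at most a constant multiple of the eluder dimension at a comparable scale, and can be much smaller [4]. The results below show that exploiting this difference can require many rounds.

### 5.2 Round lower bounds

All instances in this subsection are finite, have $\alpha=1$, and have dissimilarity dimension at most $d$ at every scale. We state the bounds for deterministic rewards. They also hold for $\pm1$ rewards, which can be simulated from their means.

**Theorem 8 (Bandit lower bound).** *For every integer $K\ge1$ there is $c_K>0$ such that the following holds for all sufficiently large $d$ and all $\epsilon\in(0,1]$. On some structured bandit of dimension at most $d$, every learner that makes at most $d^K$ queries and finds an $\epsilon$-good action with probability at least $1/2$ uses at least*
$$c_K\sqrt d\,\log d\,\log(2/\epsilon)$$
*rounds.*

For a sufficiently large constant $K$, this matches Theorem 4 whenever $\epsilon\ge1/\mathrm{poly}(d)$. In the deterministic setting, it matches whenever $\epsilon\ge2^{-\mathrm{poly}(d)}$.

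The proof is in Appendix C. We need a problem that uses a constant number of gap values, has no long chains, and takes $\Omega(\log d)$ rounds. A product of Ramsey colorings falls short: each level multiplies the chain length by $\Theta(\log d)$, which leaves room for only $O(\log d/\log\log d)$ levels.

We therefore give each alternative hidden hash keys. A chain that branches widely forces its members to share keys, and we break the chain by recoloring pairs that share too many. A learner is unlikely to find such a pair before the keys have been revealed.

The plain Ramsey product does handle exponential budgets, and Theorem 8 extends to regret (see Appendix C.6).

**Proposition 9.** *For all sufficiently large $d$ and all $\epsilon\in(0,1]$, some structured bandit of dimension at most $d$ requires $\Omega(\sqrt d\log(2/\epsilon))$ rounds even with $2^{d/4}$ queries.*

**Corollary 10.** *Fix $K$, and let $T=d^K$ with $d$ sufficiently large. On some structured bandit of dimension at most $d$, achieving regret at most $T^{0.9}$ with probability $1/2$ requires $\Omega_K(\sqrt d\log d\log T)$ rounds.*

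For $K\ge4$, the number of rounds in Theorem 5 is thus optimal up to the factor $\log\log T$.

## 6 Conclusion

We have determined the worst-case round complexity of interactive estimation under polynomial query budgets, both in general and for SQ learning. The two answers differ by a factor of $\log d$.

Several questions remain. At constant accuracy, our general algorithm uses $\widetilde O(d^2)$ noiseless queries, compared with $O(d^{3/2})$ for sequential least squares. Is this overhead necessary? Can the same number of rounds be achieved without knowing $\alpha$? It would also be useful to identify classes for which near-optimal designs can be sampled efficiently.

## A Missing proofs of Section 3

### A.1 Proof of Lemma 3

The sets $N_c=\{q\in V:\Delta_c\le g(q\mid z^*)<\Delta_{c+1}\}$ partition $N=\{q\in V:g(q\mid z^*)\ge\epsilon/2\}$. For each of the finitely many values of $S$, fix a design $\pi^S=(\mu^S,P^S_1,\dots,P^S_k)$ on $V_S$, with inclusion probabilities $p_c^S$. The set $V_S$ is nonempty because it contains $z^*$.

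Draw $S$, and then draw $S'_c\sim P^S_c$. Let $U_c$ consist of the members of $S_c\cap N_c$, in their original order, followed by $S'_c$. For $q\in S_c\cap N_c$ and $z\in V_S$,
$$|g(q\mid z)-\Delta_c|\le w(q)+\theta\Delta_c\le3\theta\Delta_c=\frac{\Delta_c}{\sqrt{d+1}}.$$
Hence $U_c$ is a $\Delta_c$-chain. In particular, its two parts are disjoint.

Define a design $\bar\pi$ on $V$ by letting $\bar\mu=\frac12\mu+\frac12\mathbb E\mu^S$ and letting $\bar P_c$ be the equal mixture of $P_c$ and the law of $U_c$. Its inclusion probabilities are
$$\bar p_c(z)=\tfrac12\,p_c(z)\bigl(1+\mathbf 1[z\in N_c]\bigr)+\tfrac12\,\mathbb E\,p_c^S(z).$$
The function $(u,p)\mapsto u\log(p/u)$, taken to be zero at $u=0$, is jointly concave. Therefore
$$
\begin{aligned}
\Psi(V)\ge\mathrm{val}(\bar\pi)
&\ge\frac12\sum_{c,z}\mu(z)\log\frac{p_c(z)(1+\mathbf 1[z\in N_c])}{\mu(z)}+\frac12\,\mathbb E\,\mathrm{val}(\pi^S)\\
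&=\frac12\bigl(\mathrm{val}(\pi)+\mu(N)\bigr)+\frac12\,\mathbb E\,\mathrm{val}(\pi^S).
\end{aligned}
$$
Take the supremum over the designs $\pi^S$ and use $\mathrm{val}(\pi)\ge\Psi(V)-\gamma$. ∎

### A.2 Proof of Theorem 4

Suppose first that all intervals are accurate. Then $z^*$ remains in $V$, and any output is $\epsilon$-good. Let $t^*$ be the halting round. Let $B_t$ indicate that the point $x$ drawn in round $t$ has gap at least $\epsilon/2$. If $B_t=0$, then $\sup I_x\le\epsilon/2+\theta\epsilon\le\epsilon$ and the algorithm halts. Thus $B_t=1$ for all $t<t^*$.

By Lemma 3 and monotonicity, the conditional expected decrease of $\Psi$ in round $t$ is at least the conditional expectation of $B_t-1/2$. Summing and using (1), we obtain for every $n$
$$\tfrac12\,\mathbb E\min\{t^*,n\}-1\le\mathbb E\sum_{t\le\min\{t^*,n\}}\bigl(B_t-\tfrac12\bigr)\le k\log d.$$
So $\mathbb Et^*\le2k\log d+2$. By Markov's inequality, the algorithm halts within $L=\lceil4k\log d+4\rceil$ rounds with probability at least $1/2$.

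Run $\lceil\log(2/\delta)\rceil$ independent copies in parallel for $L$ rounds, and return any output. The failure probability is at most $\delta/2$. The number of intervals requested is at most
$$N_0=L(kd+1)\lceil\log(2/\delta)\rceil.$$
In the deterministic setting, each interval costs one query.

With noise, repeat each query $\lceil8\ln(4N_0/\delta)/(\theta\epsilon)^2\rceil$ times, and center an interval of length $\theta\epsilon$ at its empirical gap. Compare this run with an ideal run that replaces any interval missing the true gap by a singleton containing it. The preceding analysis applies to the ideal run. By Hoeffding's inequality and a union bound, the two runs coincide with probability at least $1-\delta/2$. ∎

### A.3 Proof of Theorem 5

Let $\epsilon=d^{3/2}/\sqrt T$, so that $\epsilon/2\ge1/T$. If $\epsilon>1/4$, the trivial regret bound $2T$ suffices. Otherwise, run the learner of Theorem 4, and then play its output for the remaining steps. We change only how intervals are computed, using the usual doubly logarithmic schedule [5, 8].

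Let $j=\lceil\log\log(1/\epsilon)\rceil$. Put $\beta_i=\epsilon^{1-2^{-i}}$ for $0\le i\le j$, and $\beta_{j+1}=\epsilon$. Then $\beta_i/\beta_{i+1}^2\le2/\epsilon$ for all $i\le j$.

Stage $i$ uses $\widetilde O(d/\beta_i^2)$ samples to form an interval of length $\theta\beta_i$. We return this interval if its left endpoint is at least $\beta_i$, or if $i=j+1$. With probability at least $1-\delta/2$, all intervals at all stages contain their true gaps, and then every returned interval is accurate.

On this event, a query that reaches stage $i+1$ has gap at most $2\beta_i$. That stage therefore costs regret $\widetilde O(d\beta_i/\beta_{i+1}^2)=\widetilde O(d/\epsilon)$. Stage zero costs $\widetilde O(d)$. Since $N_0=\widetilde O(d^2)$, the total regret is
$$\widetilde O(d^3/\epsilon)+\epsilon T=\widetilde O(d^{3/2}\sqrt T).$$
The same bound holds if the horizon ends during exploration. At most $L(j+2)+1$ rounds are used. ∎

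## B Missing proofs of Section 4

### B.1 Proof of Theorem 6

Set
$$\eta=\frac1{4\sqrt{d+1}},\qquad n=\lceil2/\eta\rceil,\qquad J=(d+1)\lceil5/\eta\rceil,\qquad\tau=\frac{\epsilon}{4J},$$
and suppose that answers have error at most $\tau/2$.

We maintain a set $V\subseteq\mathcal Z$ containing $z^*$, a vector $m$, and a number $r$ such that $\|z-m\|^2\le r$ on $V$. Initially $V=\mathcal Z$, $m=0$ and $r=1$. Since $g(z\mid z^*)=\frac12\|z-z^*\|^2\le2r$, we can output any member of $V$ once $r\le\epsilon/2$. It suffices to show that, while $r>\epsilon/2$, one round multiplies $r$ by $1-\eta/2$.

For a tuple $X\in V^n$ with mean $m_X$, define its variance as $\sigma_X=\frac1n\sum_{z\in X}\|z-m_X\|^2$. Choose tuples $X_1,X_2,\dots$ for as long as possible, subject to:

1. $\sigma_{X_j}>(1-\eta)r$.
2. $|\langle q,z-z'\rangle|\le\tau$ for all $z,z'\in X_j$ and all $q$ in earlier tuples.

*Claim. Fewer than $J$ tuples are chosen.*

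Suppose $X_1,\dots,X_J$ exist, with means $m_j$ and variances $\sigma_j$. Let $q_j\in X_j$ be farthest from $m$, and put $e_j=m_j-m$ and $u_j=q_j-m_j$. The average of $\|z-m\|^2$ over $X_j$ is $\sigma_j+\|e_j\|^2$, so
$$(1-\eta)r\le\sigma_j+\|e_j\|^2\le\|q_j-m\|^2\le r,\qquad\|e_j\|^2\le\eta r.\tag{2}$$

We have $\|u_j\|^2\le4r$. For $i<j$, condition 2 gives $|\langle q,u_j\rangle|\le\tau$ for all $q\in X_i$, and hence $|\langle u_i,u_j\rangle|\le2\tau$. The Gram matrix of the $u_i$ thus has norm at most $4r+2\tau J\le5r$. It follows that $\sum_i\langle u_i,e_j\rangle^2\le5\eta r^2$ for every $j$.

Join $i<j$ by an edge if $|\langle u_i,e_j\rangle|>\eta r$. Each $j$ has fewer than $5/\eta$ earlier neighbors. Greedy coloring with $\lceil5/\eta\rceil$ colors therefore gives an independent set of size $d+1$. For $i<j$ in this set, the identity $\sigma_j=1-\|m_j\|^2$ yields
$$g(q_i\mid q_j)=\tfrac12\bigl(\|q_i-m\|^2+\sigma_j+\|e_j\|^2\bigr)-\langle u_i,e_j\rangle-\langle e_i,e_j\rangle-\langle q_i,u_j\rangle.$$
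By (2), this differs from $r$ by at most $3\eta r+\tau\le4\eta r=r/\sqrt{d+1}$. We have found an $r$-chain of length $d+1$, a contradiction. This proves the claim.

Now query all members of the chosen tuples, at most $nJ=O(d^2)$ points. Let $V'\ni z^*$ consist of the members of $V$ that fit every answer to within $\tau/2$. Any tuple from $V'$ satisfies condition 2, so by maximality it has variance at most $(1-\eta)r$.

An i.i.d. $n$-tuple from a distribution of variance $\sigma$ has expected variance $(1-1/n)\sigma$. Every finitely supported distribution on $V'$ therefore has variance at most
$$\frac{(1-\eta)r}{1-\eta/2}\le(1-\eta/2)r=:r'.$$

The center of the smallest ball enclosing a finite set is a convex combination of the points on its boundary. Its squared radius is thus the variance of a distribution on that set. Hence the closed balls of radius $\sqrt{r'}$ around the points of $V'$ have the finite intersection property. By weak compactness they have a common point $m'$, and we continue with $(V',m',r')$. ∎

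### B.2 A lemma on separated gaps

All of our lower bounds control the dimension in the same way. Let $d\ge4$ and $\lambda=1+4/\sqrt d$.

**Lemma 11.** *Suppose that $\alpha=1$, that $g(z\mid z')=0$ exactly when $z=z'$, and that distinct positive values of $g$ differ by a factor of at least $\lambda$. Suppose also that every sequence of distinct alternatives on which $g(z_i\mid z_j)$ is constant over $i<j$ has length at most $d$. Then $\mathtt d_\rho(\mathcal Z,1,\epsilon')\le d$ for all $\epsilon'>0$.*

*Proof.* In a witness of length $m>d$, all gaps with $i<j$ lie in $[\Delta(1-1/\sqrt m),\Delta(1+1/\sqrt m)]$. They are positive, and their ratios are less than $(1+1/\sqrt d)/(1-1/\sqrt d)\le\lambda$. They are therefore all equal, a contradiction. ∎

### B.3 Proof of Theorem 7

**Construction.** Let $L$ be the largest integer with $\lambda^{1-L}\ge2\epsilon$, so $L=\Omega(\sqrt d\log(2/\epsilon))$. Put $\gamma_\ell=\lambda^{1-\ell}$ for $1\le\ell\le L$, $\gamma_{L+1}=0$, and $p_\ell=\gamma_\ell-\gamma_{\ell+1}$.

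A sample from $D$ is a pair $(\ell,\xi)$. The level $\ell$ has probability $p_\ell$. Independently, $\xi$ assigns independent uniform signs to all nonempty strings over $[d]$ of length at most $L$. The hypotheses are $h_z(\ell,\xi)=\xi_{z_{\le\ell}}$ for $z\in[d]^L$.

If $z$ and $z'$ first differ at position $\ell$, their gap is $\gamma_\ell$. At most $d$ strings can pairwise first differ at the same position, so Lemma 11 bounds the dimension by $d$.

**Simulation.** Let $b=4K+2$, draw $z^*$ uniformly, and fix the learner's randomness. Suppose the learner uses $R$ rounds with $(R+1)b\le L$. We simulate it, within its query budget, answering round $t$ using only $z^*_{\le tb}$. The queries of round $t$ then depend only on $z^*_{\le(t-1)b}$.

The answer to an exact query $h_z$ is determined by $z^*_{\le tb}$ unless $z_{\le tb}=z^*_{\le tb}$. This has probability at most $d^{-b}$, and in that case we answer arbitrarily.

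Write a general query as $\varphi_0(x)+y\varphi_1(x)$ with $|\varphi_1|\le1$. Its expectation is
$$\mathbb E\varphi_0+\sum_\ell p_\ell\,\widehat\varphi(z^*_{\le\ell}),\qquad\text{where }\widehat\varphi(v)=\mathbb E_\xi[\varphi_1(|v|,\xi)\,\xi_v].$$
We answer by omitting the terms with $\ell>tb$. Bessel's inequality gives $\sum_{|v|=\ell}\widehat\varphi(v)^2\le1$. Conditioned on $z^*_{\le(t-1)b}$, each omitted prefix is uniform over at least $d^b$ strings. The expected absolute error is thus at most $d^{-b/2}$, and the error exceeds $d^{-K}$ with probability at most $d^{-K-1}$.

Consider the oracle that gives these answers when they are valid and the true values otherwise. By a union bound, its run agrees with the simulation with probability at least $1-1/d$.

**The output.** The simulated output $\hat h$ depends only on $z^*_{\le Rb}$. Since $p_L\ge2\epsilon$, it can succeed on $z$ only if $\mathbb E_\xi[\hat h(L,\xi)\xi_z]\ge1/2$. By Bessel's inequality, at most four strings $z$ qualify. The success probability is at most $1/d+4d^{-b}<1/2$. Hence a successful learner has $R>L/b-1$. ∎

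## C Missing proofs of Section 5

### C.1 From colorings to bandits

Let $\kappa=\lfloor\frac14\sqrt d\ln(2/\epsilon)\rfloor$, so that $\epsilon\lambda^\kappa\le2$. Suppose the ordered pairs of distinct elements of a finite set $Z$ are colored with $1,\dots,\kappa$. A sequence of distinct elements is *monochromatic* if all pairs $(z_i,z_j)$ with $i<j$ have the same color.

Take $Z$ as the action set. For each $z\in Z$, define a reward function by $f_z(z)=1$ and $f_z(q)=1-\epsilon\lambda^c$, where $c$ is the color of $(q,z)$. The only $\epsilon$-good action for $f_z$ is $z$. The alternatives with self-evaluation one are exactly the pairs $(f_z,z)$. By Lemma 11, the dimension is at most $d$ if all monochromatic sequences have length at most $d$.

We use the following consequence of Erdős's bound [7]: the unordered pairs of distinct strings in $\{0,1\}^n$ can be two-colored so that every monochromatic clique has size at most $2n$. Fix such a coloring $\chi$ for each $n$.

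### C.2 A hash function

Let $n_0\ge4$ be an integer, let $n_{i+1}=n_i^2$, and let $\Sigma_i=\{0,1\}^{n_i}$. Our hash function has a key $\psi=(\psi_1,\dots,\psi_M)$ with $\psi_m\in\Sigma_m$. Prescribing enough of its values confines some component $\psi_m$ to a short list, given the longer components $\psi_{>m}$.

**Lemma 12.** *For every $M$, there is a function $h_M:\Sigma_1\times\dots\times\Sigma_M\times\Sigma_{M+1}\to\{0,1\}$ with the following property. Let $1\le i\le M$, let $W\subseteq\Sigma_{M+1}$ have size $4n_i$, and let $y:W\to\{0,1\}$. Then there are lists $\Lambda_m(\psi_{>m})\subseteq\Sigma_m$ for $i\le m\le M$, each of size at most $8n_m^3$, such that*
$$h_M(\psi,w)=y(w)\text{ for all }w\in W\quad\Longrightarrow\quad\psi_m\in\Lambda_m(\psi_{>m})\text{ for some }m\ge i.$$

*Proof.* We use induction, starting from $h_0=0$. Identify $\Sigma_M$ with a finite field, and $\Sigma_{M+1}$ with the polynomials of degree less than $n_M$ over it. For a Boolean function $f$ chosen below, set
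$$h_M(\psi,w)=f(\psi_M,w)\oplus h_{M-1}\bigl(\psi_{<M},w(\psi_M)\bigr).$$

Suppose $i<M$. Let $\Lambda_M$ be the set of points at which two polynomials in $W$ agree. Its size is at most $\binom{4n_i}2n_M\le8n_M^3$. For $\psi_M\notin\Lambda_M$, the values $w(\psi_M)$ with $w\in W$ are distinct. Apply the induction hypothesis to these values, with prescribed bits $y(w)\oplus f(\psi_M,w)$, to obtain the remaining lists. This case works for every $f$.

Suppose $i=M$. Let $\Lambda_M$ consist of those $\psi_M$ for which some $\psi_{<M}$ satisfies all $4n_M$ equations. Choose $f$ uniformly at random. There are at most $2^{n_M}$ choices of $\psi_{<M}$. Hence each $\psi_M$ belongs to $\Lambda_M$ with probability at most $2^{-3n_M}$, independently of the others, and $\Pr[|\Lambda_M|\ge q]\le2^{-2n_Mq}$.

There are at most $2^{4n_M(n_M^2+1)}$ pairs $(W,y)$. Taking $q=2n_M^2+3\le8n_M^3$, a union bound shows that some $f$ works for all of them. ∎

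### C.3 A construction with six colors

Choose $n_0$, depending only on $K$, so large that
$$21(K+2)\sum_{m\ge1}\frac{\log n_m}{\sqrt{n_m}}\le\frac12.\tag{3}$$
Let $A=\lceil(K+1)\log d\rceil$. For large $d$, define $M\ge1$ by $n_M<A\le n_{M+1}$. Let $s$ be the largest multiple of $n_{M-1}$ with
$$s\log(8n_1)\le\tfrac12\log d.\tag{4}$$
Then $s\le A$. Since $n_{M-1}<\sqrt A$, we also have $s=\Omega_K(\log d)$.

**Blocks.** For $1\le m\le M$, split the *levels* $1,\dots,s$ into $n_{m-1}$ equal intervals, called *$m$-blocks*. The $(M+1)$-blocks are single levels. Each partition refines the preceding one. For every $m\le M$, an $(m+1)$-block has at most $A/n_m$ levels.

**Words.** A *word* has, at each level $\ell$, a *label* $x_\ell\in\Sigma_{M+1}$ and *keys* $\psi_{\ell,m}\in\Sigma_m$ for $1\le m\le M$. Put $\psi_\ell=(\psi_{\ell,1},\dots,\psi_{\ell,M})$.

We lay out a word as a string by writing its labels in order. For each $m\le M$ and each $m$-block, we insert the keys $\psi_{\ell,m}$ of that block after its last label and before the next label, in a fixed order.

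A *segment* consists of the labels of one $M$-block and the keys inserted directly after them. There are fewer than $\sqrt A$ segments, and a word has at most $2A^3$ bits.

**Colors.** Let $a_m=\lceil2A/n_m\rceil$. Two words *match at level $\ell$* if, for some $m\le M$, their $m$-th keys agree on at least $a_m$ levels of the $m$-block containing $\ell$.

A pair of distinct words $(z,z')$ is *ordinary* if their first difference lies in a label $x_\ell$ and they do not match at level $\ell$. Such a pair receives one of four colors,
$$\bigl(h_M(\psi_\ell,x'_\ell),\ \chi(x_\ell,x'_\ell)\bigr),$$
where $\psi_\ell$ is taken from $z$. Every other pair is *special*. It receives one of two further colors, obtained by applying $\chi$ to the first segment in which the words differ.

### C.4 Monochromatic sequences are short

**Lemma 13.** *For sufficiently large $d$, every monochromatic sequence of words has length at most $d$.*

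*Proof.* Let $S$ be such a sequence. Suppose first that its color is special. Among members that share their first $j$ segments, the distinct values of the next segment form a monochromatic clique of $\chi$. Hence $|S|\le(4A^3)^{\sqrt A}\le d$ for large $d$.

Now suppose its color is the ordinary color $(b,b')$. We assign distinct short codes to the members of $S$.

**Ranks.** Fix $z\in S$ and a level $\ell$. Consider the members of $S$ that agree with $z$ on everything before $x_\ell$. List their distinct labels at level $\ell$ as $w_0,w_1,\dots$, ordered by last occurrence among these members, latest first. These labels form a monochromatic clique of $\chi$, so there are at most $2n_{M+1}$ of them.

The *rank* of $z$ at level $\ell$ is the index $j$ with $x_\ell=w_j$. For each $j'<j$, the word $z$ precedes one of these members with label $w_{j'}$. Therefore
$$h_M(\psi_\ell,w_{j'})=b\qquad\text{for all }j'<j.\tag{5}$$

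**Encoding.** We write one symbol per level, in increasing order. Some symbols have a *type* $m\in\{1,\dots,M\}$. Level $\ell$ is *frozen* if, for some $m$, at least $a_m$ symbols of type $m$ were written in the $m$-block of $\ell$ before the start of the $(m+1)$-block of $\ell$. With $j$ the rank at level $\ell$, the symbol is chosen as follows:

- If $\ell$ is frozen, write a blank.
- Otherwise, if $j<4n_1$, write $j$.
- Otherwise, let $i\le M$ be largest with $4n_i\le j$. Apply Lemma 12 to $W=\{w_0,\dots,w_{4n_i-1}\}$ and $y\equiv b$. By (5), there is $m\ge i$ such that $\psi_{\ell,m}$ appears in $\Lambda_m(\psi_{\ell,>m})$, say at position $\iota$. Write $(m,j,\iota)$, a symbol of type $m$.

The lists and their orderings are fixed in advance for each $(W,y)$. In the last case, $j<4n_{i+1}\le4n_m^2$. There are thus at most $32n_m^5$ possible symbols of type $m$.

**The codes are distinct.** Suppose that distinct $z,z'\in S$ have the same code. They form an ordinary pair, so they first differ in some label $x_\ell$. Their ranks at $\ell$ differ, so $\ell$ must be frozen, say through type $m$.

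Consider any level $\ell'$ carrying one of the symbols that freeze $\ell$. Its $(m+1)$-block ends before $\ell$. All keys $\psi_{\ell',>m}$ therefore lie in the common prefix of $z$ and $z'$. The set $W$ used at $\ell'$ is also the same for both words. They thus use the same list and the same position in it, so their $m$-th keys at $\ell'$ agree.

There are at least $a_m$ such levels in the $m$-block of $\ell$. Hence $z$ and $z'$ match at $\ell$, which contradicts ordinariness.

**Counting.** Consider the last symbol of type $m$ in an $m$-block. Its level is not frozen, so at most $a_m-1<2A/n_m$ such symbols occur in earlier $(m+1)$-blocks of this $m$-block. At most $A/n_m$ occur in its own $(m+1)$-block. There are $\sqrt{n_m}$ different $m$-blocks, so a code contains at most $3A/\sqrt{n_m}$ symbols of type $m$.

Give weight $1/(8n_1)$ to each of the $4n_1+1$ untyped symbols, and weight $n_m^{-7}$ to each symbol of type $m$. Since $n_1\ge16$, the total weight of the alphabet is at most $3/4+32\sum_{m\ge1}n_m^{-2}\le1$. Weight a code by the product of its symbols' weights. The codes of length $s$ then have total weight at most one.

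By (3) and (4), the code of each member of $S$ has weight at least
$$(8n_1)^{-s}\prod_{m=1}^M n_m^{-21A/\sqrt{n_m}}\ge d^{-1/2}\cdot d^{-1/2}=1/d.$$
Thus $|S|\le d$. ∎

### C.5 Proof of Theorem 8

Let $G=\lfloor\kappa/6\rfloor$, and let $Z$ consist of all concatenations of $G$ words. Color a pair by the index of the first word in which it differs, together with the color of that pair of words. This uses at most $\kappa$ colors. A monochromatic sequence projects to a monochromatic sequence of words. By Lemma 13 and Appendix C.1, we obtain a bandit of dimension at most $d$.

Number the levels $1,\dots,Gs$ across the words. Draw $z^*$ uniformly, and let $\Pi_t$ be its prefix ending with label $t$. Call a query in round $t$ *lucky* if its $t$-th label equals that of $z^*$, or if it matches $z^*$ at level $t$.

*Claim. The answer to a query in round $t$ that is not lucky is determined by the query and $\Pi_t$.*

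The first difference between the query and the target lies within $\Pi_t$. If it lies in a key, the pair is special, and the entire segment containing that key lies within $\Pi_t$.

Otherwise, the first difference lies in a label $\ell\le t$. For each $m\le M$, the $m$-block of $\ell$ either contains $t$ or ends before $t$. In the first case, it has fewer than $a_m$ agreements, since the query is not lucky. In the second case, its $m$-th keys lie within $\Pi_t$. We can therefore determine whether the pair is ordinary.

If the pair is ordinary, its color requires only the target's label at $\ell$. If it is special, some $m$-block of $\ell$ with $m\le M$ ends before $t$. Then so does the $M$-block of $\ell$, and the relevant segment lies within $\Pi_t$. This proves the claim.

Suppose a learner uses $R<Gs$ rounds, and treat its output as a query in round $R+1$. Fix its randomness. Simulate it, within its query budget, by answering round $t$ with the function of the query and $\Pi_t$ given by the claim, extended arbitrarily where undefined.

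The simulated queries of round $t$ depend only on $\Pi_{t-1}$. Label $t$, and the keys that determine a match at level $t$, all lie after this prefix. Each query is therefore lucky with conditional probability at most
$$2^{-n_{M+1}}+\sum_{m=1}^M2^s\,2^{-n_ma_m}\le(M+1)2^{-A}.$$
The probability of any lucky query is at most $(d^K+1)(M+1)d^{-K-1}$, which is less than $1/2$ for large $d$.

If no query is lucky, the real run agrees with the simulation, and its output differs from $z^*$. A successful learner thus needs at least $Gs=\Omega_K(\sqrt d\log d\log(2/\epsilon))$ rounds. ∎

### C.6 Proofs of Proposition 9 and Corollary 10

For Proposition 9, let $Z$ consist of sequences of $G=\lfloor\kappa/2\rfloor$ labels from $\{0,1\}^{\lfloor d/2\rfloor}$. If two sequences first differ in label $\ell$, color the pair by $(\ell,\chi(x_\ell,x'_\ell))$. Monochromatic sequences have length at most $d$.

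Repeat the simulation of Appendix C.5, calling a query in round $t$ lucky only if it guesses label $t$. With fewer than $G$ rounds, the success probability is at most $(2^{d/4}+1)2^{-\lfloor d/2\rfloor}<1/2$. ∎

For Corollary 10, apply Theorem 8 with $\epsilon=4T^{-0.1}$. Every action other than the target has gap greater than $\epsilon$. A run with regret at most $T^{0.9}$ therefore plays the target at least $3T/4$ times. Returning the most frequently played action identifies the target without another round. ∎
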